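# Optimal approximation by short strings in the weighted angle distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an alphabet of size $q\ge2$ and a weight $0<\rho<1$. We show that the covering radius of the strings of length at most $L$, in Molnar's weighted angle distance, has order $1/L$, $(\log L)/L$ or $L^{-\log_q(1/\rho)}$ according as $\rho$ is below, at or above $1/q$. For each nonuniform Bernoulli measure of full support, we find the order of best approximation at every weight but one. A factor $(\log L)^{1/4}$ appears on a whole interval of weights. Our main construction gives, for every shift-invariant measure and every $L$, a cyclic string of length $L$ whose $n$-gram counts have bounded mean-square error for all $n$ at once.

## 1. Introduction

Molnar [13] designed a metric in which $(ab)^{20}$ is close to the much shorter string $(ab)^4$. Does every long string have a short stand-in, and how short can it be?

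The metric is
$$d_\rho(S,T)=\sum_{n\ge1}\rho^n\theta_n(S,T),$$
where $\theta_n$ is the angle between the $n$-gram count vectors. For $0<\rho<1$, the completion theorem of [13] says that completing this space adds exactly the shift-invariant probability measures. In particular, each such measure is a limit of finite strings. The theorem gives no rate, and we determine how far it can be made quantitative.

The main difficulty is that a single string has to serve all scales. Rounding the frequencies of long grams creates errors that add up in the frequencies of short grams, which carry the most weight. Sampling from a Bernoulli measure already loses $L^{-1/2}$ at the first scale.

### Contributions

Let $\delta_L(X)$ be the distance from a string or measure $X$ to the nearest string of length at most $L$. The alphabet size $q\ge2$ and the weight $\rho\in(0,1)$ are fixed.

- **One string for all scales.** For every invariant measure $\mu$ and every $L$, some cyclic string of length $L$ has counts $c^\circ(W)$ satisfying
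$$q^{-n}\sum_{|W|=n}\bigl(c^\circ(W)-L\mu(W)\bigr)^2\le 41^2\qquad\text{for all }n\ge1$$
(Theorem 4.4). No ergodicity or mixing is assumed.

- **The optimal worst-case rate.** We prove matching upper and lower bounds for $\sup_X\delta_L(X)$, with a transition at $\rho=1/q$ (Theorem 5.4). For $\rho>1/q$, the uniform Bernoulli measure is the only measure attaining the worst order (Proposition 5.5).

- **Optimal rates for Bernoulli sources.** Let $p$ be a nonuniform probability vector with positive entries. Its Bernoulli measure has two transitions, at $\rho=\|p\|/\sqrt q$ and $\rho=\|p\|$. Between them,
$$\delta_L\asymp L^{-1+s/2}(\log L)^{1/4},\qquad\text{where}\quad \rho^2\sum_a p_a^s=\sum_a p_a^2 .$$
Theorem 6.1 gives the exact order at all weights except $\|p\|/\sqrt q$, where our bounds differ by a factor $(\log L)^{3/4}$.

- **Periodic orbits on the circle.** Every invariant probability measure of $x\mapsto qx \bmod 1$ is within $1$-Wasserstein distance $12/L$ of a single periodic orbit whose period divides $L$. The order $1/L$ is optimal (Corollary 4.5).

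### Organization

Section 2 sets up notation and two elementary estimates, and Section 3 discusses earlier work. Section 4 constructs the approximating strings. Sections 5 and 6 treat the worst case and Bernoulli sources. Section 7 lists what remains open. The proofs for Bernoulli sources are in Section 8.

## 2. Preliminaries and Definitions

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\epsilon$ be the empty string. We write $c(S,W)$ for the number of occurrences of $W$ in $S$, and put $[S]_n=(c(S,W))_{W\in\Sigma^n}$. The norm $\|\cdot\|$ is Euclidean.

Let $\mathcal M$ be the set of shift-invariant Borel probability measures on $\Sigma^{\mathbb N}$. For $\mu\in\mathcal M$, let $\mu(W)$ be the mass of the sequences beginning with $W$, and put $\mu_n=[\mu]_n=(\mu(W))_{W\in\Sigma^n}$. Thus
$$\sum_a\mu(aW)=\mu(W)=\sum_a\mu(Wa),\qquad \|\mu_n\|\ge q^{-n/2},\qquad \|\mu_{n+1}\|\le\|\mu_n\|\le1 .$$
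The uniform Bernoulli measure is denoted by $m$.

**Definition 2.1** ([13]). For nonnegative vectors $x,y$, let $\theta(x,y)$ be the angle between them. It is taken to be $0$ if both vanish and $\pi/2$ if exactly one does. For $X,Y\in\Sigma^*\sqcup\mathcal M$, set
$$\theta_n(X,Y)=\theta([X]_n,[Y]_n),\qquad d_\rho(X,Y)=\sum_{n\ge1}\rho^n\theta_n(X,Y).$$

For $0<\rho<1$ this is a metric on $\Sigma^*\sqcup\mathcal M$ [13]. We use no other result from that paper.

**Definition 2.2.** The *approximation error* and the *covering radius* are
$$\delta_L(X)=\min_{|S|\le L}d_\rho(S,X),\qquad R_L=\sup_{X\in\Sigma^*\sqcup\mathcal M}\delta_L(X).$$

Asymptotic statements refer to $L\ge2$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$ and $\rho$, and in Sections 6 and 8 also on $p$.

### 2.1. From counts to angles

For a string $S$ of length $L\ge1$, the *cyclic count* $c^\circ(S,W)$ is the number of occurrences of $W$ in $S^\infty$ that start in the first $L$ positions. Given $\mu\in\mathcal M$, put
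$$e(W)=c^\circ(S,W)-L\mu(W),\qquad e_n=(e(W))_{W\in\Sigma^n}.$$

**Lemma 2.3.** *If $x,y$ are nonnegative vectors and $y\ne0$, then $\theta(x,y)\le\frac\pi2\min(1,\|x-y\|/\|y\|)$. Consequently, if $|S|=L\ge1$, then*
$$d_\rho(S,\mu)\le\frac\pi2\sum_{n\ge1}\rho^n\min\Bigl(1,\frac{\|e_n\|+n}{L\|\mu_n\|}\Bigr).\tag{1}$$

*Proof.* The distance from $y$ to $\mathbb Rx$ is $\|y\|\sin\theta(x,y)$, and $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$. This gives the first claim. Passing from cyclic to ordinary counts removes fewer than $n$ occurrences of $n$-grams. Hence $\|[S]_n-L\mu_n\|\le\|e_n\|+n$, which gives (1). ∎

### 2.2. From angles to counts

Angles ignore scale, so lower bounds must allow a different normalization for each $n$. Given $\mu$ and a string $S$ of length $N$, write $\theta_n=\theta_n(S,\mu)$ and
$$[S]_n=\lambda_n\mu_n+r_n,\qquad \lambda_n\ge0,\quad r_n\perp\mu_n .$$
We always have $\|r_n\|\le N\theta_n$. If $\lambda_n=0$, then $\theta_n=\pi/2$. Otherwise
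$$\tan\theta_n=\frac{\|r_n\|}{\lambda_n\|\mu_n\|}.\tag{2}$$

Define $(Mv)(W)=\sum_av(Wa)$. Then $\|Mv\|\le\sqrt q\,\|v\|$ and $M\mu_{n+1}=\mu_n$. For $1\le n\le N$, let $U_n$ be the suffix of $S$ of length $n$, and let $\mathbf 1_{U_n}$ be the corresponding basis vector. Since $M[S]_{n+1}=[S]_n-\mathbf 1_{U_n}$, we have
$$\mathbf 1_{U_n}=(\lambda_n-\lambda_{n+1})\mu_n+r_n-Mr_{n+1}.\tag{3}$$

**Lemma 2.4.** *If $\mu_1$ has at least two nonzero entries, then $\inf_{L\ge1} L\,\delta_L(\mu)>0$.*

*Proof.* Let $\gamma>0$ be the least distance from a basis vector to the line $\mathbb R\mu_1$. For $N\ge1$, equation (3) gives
$$\gamma\le\|r_1\|+\sqrt q\,\|r_2\|\le N(\theta_1+\sqrt q\,\theta_2)\le N\sqrt q\,\rho^{-2}d_\rho(S,\mu).$$
The empty string is at a fixed positive distance from $\mu$. ∎

## 3. Related Work

### 3.1. Density of periodic measures

The density of periodic measures among invariant measures goes back to Parthasarathy [16] for shifts and Sigmund [17] for hyperbolic systems. Molnar's density argument [13] uses rational circulations on a de Bruijn graph and does not bound the length of the resulting string.

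Quantitative results are known for related questions. Kadyrov [11] proves effective equidistribution of large collections of periodic orbits toward the measure of maximal entropy. Bressaud and Quas [3] study how fast periodic orbits approach the minimum ergodic average of a given function. Here we need one orbit that reproduces all the block statistics of an arbitrary measure.

### 3.2. De Bruijn sequences

A de Bruijn sequence [5] of length $q^K$ has $e_n=0$ for $\mu=m$ and all $n\le K$. Gabric, Holub and Shallit [9] studied analogues of arbitrary length. The closest earlier result that we know is due to Nellore and Ward [14]. For every $L$, they construct a cyclic string in which each word of length $n\le L$ occurs $\lfloor L/q^n\rfloor$ or $\lceil L/q^n\rceil$ times. For the uniform measure this is stronger than our mean-square bound. Theorem 4.4 applies to every invariant measure.

### 3.3. Sources of the method

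Our construction combines two known ideas. The maps in Lemma 4.1 are a continuous form of backward search in the Burrows–Wheeler transform [4, 8]. Lemma 4.2 is the argument of Lax [12] for approximating a measure-preserving map by a permutation, with the refinement to cyclic permutations due to Alpern (see [1, Chapter 3], and [10] for later developments). What we add is the error estimate in Lemma 4.3: the error attached to a word is divided among its left extensions.

Lemma 5.3 uses the fact that a positive proportion of words are unbordered, due to Nielsen [15]. We include a short proof. The random walk in Section 8 is familiar from the analysis of Tunstall and Khodak codes [6].

## 4. Construction

Fix $\mu\in\mathcal M$ and $L\ge1$. Order $\Sigma$, and order each $\Sigma^n$ lexicographically.

### 4.1. Prepending a letter

For an initial segment $I$ of $\Sigma^n$, possibly empty and with $n\ge0$, put $t(I)=L\sum_{W\in I}\mu(W)$. For $a\in\Sigma$, define the initial segment
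$$a*I=\{bW:b<a,\ W\in\Sigma^n\}\cup\{aW:W\in I\}$$
of $\Sigma^{n+1}$.

**Lemma 4.1.** *There are continuous nondecreasing maps $g_a:[0,L]\to[0,L]$, for $a\in\Sigma$, such that*
$$\sum_a\bigl(g_a(y)-g_a(x)\bigr)=y-x\quad(0\le x\le y\le L)\tag{4}$$
*and $g_a(t(I))=t(a*I)$ for every initial segment $I$. The intervals $g_a([0,L])$ tile $[0,L]$ in alphabetical order.*

*Proof.* Fix $k$. Divide $[0,L]$ into consecutive intervals of lengths $L\mu(W)$, for $W\in\Sigma^k$ in order. Let $g_a^{(k)}$ be the continuous function that starts at $L\sum_{b<a}\mu(b)$ and has slope $\mu(aW)/\mu(W)$ on the interval of $W$ whenever $\mu(W)>0$.

By invariance, the slopes sum over $a$ to $1$. So these maps are $1$-Lipschitz and satisfy (4). The increment of $g_a^{(k)}$ over the interval of $W$ is $L\mu(aW)$, also when $\mu(W)=0$. Hence $g_a^{(k)}(t(I))=t(a*I)$ for initial segments of $\Sigma^k$. Replacing $I$ by $I\Sigma^{k-n}$ gives the same identity for initial segments of $\Sigma^n$ with $n\le k$.

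By the Arzelà–Ascoli theorem, we may pass to a uniform limit along a subsequence of $k$. The last assertion is the case $n=0$ of the identity. ∎

### 4.2. Rounding to a single cycle

**Lemma 4.2.** *There are letters $b_1,\dots,b_L$ and a permutation $\phi$ of $\{1,\dots,L\}$ with a single cycle such that, for every $i$,*
$$\phi(i)\le g_{b_i}(i)+3,\qquad \phi(i)-1\ge g_{b_i}(i-1)-3.\tag{5}$$

*Proof.* Let $P_{ij}$ be the sum over $a$ of the lengths of $g_a([i-1,i])\cap[j-1,j]$. The rows of $P$ sum to $1$ by (4). The columns sum to $1$ because the intervals $g_a([i-1,i])$ tile $[0,L]$.

By Birkhoff's theorem on doubly stochastic matrices, there is a permutation $\psi$ with $P_{i,\psi(i)}>0$ for all $i$. Choose $b_i$ so that $g_{b_i}([i-1,i])$ meets $[\psi(i)-1,\psi(i)]$. Then $\psi$ satisfies (5) with $1$ in place of $3$.

Now visit the pairs $(1,2),(3,4),\dots$, and then the pairs $(2,3),(4,5),\dots$. Whenever the members of a pair lie in different cycles of the current permutation, compose on the left with their transposition. This merges those two cycles and leaves the others alone. At the end, any two consecutive integers lie in the same cycle, so the resulting permutation $\phi$ has one cycle. The transpositions in each pass are disjoint, so $|\phi(i)-\psi(i)|\le2$. ∎

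Define $x^{(j)}\in\Sigma^{\mathbb N}$ by $x^{(j)}_k=b_{\phi^{-k}(j)}$ for $k\ge1$. Then
$$x^{(\phi(i))}=b_i\,x^{(i)}.\tag{6}$$
Let $S$ consist of the first $L$ letters of $x^{(1)}$. Since $\phi$ is an $L$-cycle, the sequences $x^{(1)},\dots,x^{(L)}$ are the $L$ shifts of $S^\infty$, listed with multiplicity. This $S$ is our approximating string.

### 4.3. Propagation of errors

For an initial segment $I$, let $J(I)$ be the set of $j$ such that $x^{(j)}$ has a prefix in $I$. Define
$$y^+(I)=\max\bigl(\{t(I)\}\cup J(I)\bigr),\qquad y^-(I)=\min\bigl(\{t(I)\}\cup\{j-1:1\le j\le L,\ j\notin J(I)\}\bigr),$$
and put $w(I)=y^+(I)-y^-(I)$. Both $t(I)$ and $|J(I)|$ lie in $[y^-(I),y^+(I)]\subseteq[0,L]$. Therefore
$$\bigl|\,|J(I)|-t(I)\bigr|\le w(I).\tag{7}$$
Both initial segments of $\Sigma^0$ have $w=0$. We write $x_+=\max(x,0)$.

**Lemma 4.3.** *Every initial segment $I$ satisfies $\sum_a\bigl(w(a*I)-6\bigr)_+\le w(I)$.*

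*Proof.* Write $y^\pm=y^\pm(I)$. By Lemma 4.1, $t(a*I)$ lies between $g_a(y^-)$ and $g_a(y^+)$.

Suppose $\phi(i)\in J(a*I)$. By (6), either $b_i<a$, or $b_i=a$ and $i\in J(I)$. In the first case $g_{b_i}(i)\le g_a(0)$, and in the second $i\le y^+$. In both cases (5) gives $\phi(i)\le g_a(y^+)+3$.

Suppose $\phi(i)\notin J(a*I)$. Then either $b_i>a$, or $b_i=a$ and $i\notin J(I)$. In the first case $g_{b_i}(i-1)\ge g_a(L)$, and in the second $i-1\ge y^-$. In both cases (5) gives $\phi(i)-1\ge g_a(y^-)-3$.

It follows that $(w(a*I)-6)_+\le g_a(y^+)-g_a(y^-)$. Sum over $a$ and apply (4). ∎

Call a family $\mathcal F\subseteq\Sigma^*$ *suffix-closed* if $aW\in\mathcal F$ implies $W\in\mathcal F$, and write $\mathcal F_n=\mathcal F\cap\Sigma^n$. Put
$$D_n=\sum_{W\in\Sigma^n}\min(1,L\mu(W)),\qquad\text{so that}\quad 1\le D_n\le\min(q^n,L).$$

**Theorem 4.4.** *For every $\mu\in\mathcal M$ and $L\ge1$, there is a string $S\in\Sigma^L$ for which the following hold for all $n\ge1$.*

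1. *For every suffix-closed $\mathcal F$ and every real $u\ge1$,*
$$\Bigl(\sum_{W\in\mathcal F_n}|e(W)|^u\Bigr)^{1/u}\le12\sum_{j=1}^n|\mathcal F_j|^{1/u}.$$
2. $\|e_n\|\le41\,q^{n/2}$.
3. $\|e_n\|\le45\sum_{j=1}^n(n-j+1)\sqrt{D_j}$.

*Proof.* Take the string constructed above. For a word $W$, let $I^<(W)$ and $I^\le(W)$ be the sets of words of length $|W|$ that are $<W$ and $\le W$. Then $I^<(aW)=a*I^<(W)$, and likewise for $I^\le$. Put $B(W)=w(I^<(W))+w(I^\le(W))$. By (7) and Lemma 4.3,
$$|e(W)|\le B(W),\qquad B(\epsilon)=0,\qquad\sum_a(B(aW)-12)_+\le B(W).$$
In particular, $\sum_a(B(aW)-12)_+^u\le B(W)^u$. Minkowski's inequality and suffix-closure now give
$$\|B\|_{\ell^u(\mathcal F_n)}\le12|\mathcal F_n|^{1/u}+\|(B-12)_+\|_{\ell^u(\mathcal F_n)}\le12|\mathcal F_n|^{1/u}+\|B\|_{\ell^u(\mathcal F_{n-1})}.$$
Induction proves part 1. Part 2 is the case $\mathcal F=\Sigma^*$ and $u=2$, since $12/(1-2^{-1/2})<41$.

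For part 3, consider the suffix-closed families
$$\mathcal H=\{W:L\mu(W)\ge1\},\qquad\mathcal F=\mathcal H\cup\{W:c^\circ(S,W)>0\}.$$
The entries of $e_n$ sum to zero, and $|\mathcal H_j|\le D_j$. So part 1, applied to $\mathcal H$ with $u=1$, gives
$$|\mathcal F_n|\le|\mathcal H_n|+\sum_{W\in\Sigma^n\setminus\mathcal H_n}c^\circ(S,W)=D_n-\sum_{W\in\mathcal H_n}e(W)\le13\sum_{j=1}^nD_j.$$
Outside $\mathcal F_n$ we have $|e(W)|=L\mu(W)<1$, so those words contribute at most $D_n$ to $\|e_n\|^2$. Applying part 1 to $\mathcal F$ with $u=2$ yields
$$\|e_n\|\le\sqrt{D_n}+12\sqrt{13}\sum_{k=1}^n\sum_{j=1}^k\sqrt{D_j}.$$
This implies part 3. ∎

**Corollary 4.5.** *Let $\nu$ be an invariant probability measure of $x\mapsto qx$ on $\mathbb R/\mathbb Z$, and let $L\ge1$. The uniform measure on some periodic orbit of period dividing $L$ is within $1$-Wasserstein distance $12/L$ of $\nu$. When $\nu$ is Lebesgue measure, no such orbit is closer than $1/(4L)$.*

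*Proof.* Lift $\nu$ to $\mu\in\mathcal M$ by base-$q$ expansion, and take the orbit coded by $S^\infty$. Truncating expansions after $n$ digits moves each of the two measures by at most $q^{-n}$.

By (7), the distribution functions of the truncated measures differ by at most $w(I^\le(W))/L$ on the $q$-adic interval of $W\in\Sigma^n$. Lemma 4.3 gives
$$\sum_{W\in\Sigma^n}w(I^\le(W))\le6\sum_{j=1}^nq^j\le12q^n.$$
The Wasserstein distance is at most the $L^1$ distance between distribution functions. So the original measures are within $12/L+2q^{-n}$ of each other, and we let $n\to\infty$.

For the last claim, suppose at most $L$ points cut the circle into arcs of lengths $\ell_i$. The mean distance to the nearest of these points is $\sum_i\ell_i^2/4\ge1/(4L)$. ∎

## 5. Worst-Case Approximation

Put $\alpha=\log_q(1/\rho)$ and $\Phi(x)=\sum_{n\ge1}\rho^n\min(1,q^n/x)$. Splitting the sum at $n=\log_qx$ shows that, for $x\ge2$,
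$$\Phi(x)\asymp\begin{cases}x^{-1},&\rho<1/q,\\ x^{-1}\log x,&\rho=1/q,\\ x^{-\alpha},&\rho>1/q.\end{cases}\tag{8}$$

### 5.1. The upper bound

**Lemma 5.1.** *We have $R_L\lesssim\Phi(L)$.*

*Proof.* For a measure $\mu$, substitute Theorem 4.4(2) into (1), and use $\|\mu_n\|\ge q^{-n/2}$ and $n\le2q^{n/2}$. This gives $\delta_L(\mu)\lesssim\Phi(L)$.

Strings of length at most $L$ have $\delta_L=0$. For a longer string $T$, let $\mu$ be the periodic measure defined by $\mu(W)=c^\circ(T,W)/|T|$. The error vectors of $T$ relative to $\mu$ vanish, so (1) gives $d_\rho(T,\mu)\lesssim\Phi(|T|)\le\Phi(L)$. The triangle inequality finishes the proof. ∎

### 5.2. Lower bounds

**Lemma 5.2.** *We have $\delta_L(m)\gtrsim L^{-\min(1,\alpha)}$.*

*Proof.* Lemma 2.4 gives $\delta_L(m)\gtrsim1/L$. If $|S|\le L$, then $[S]_n$ has at most $L$ nonzero entries. The Cauchy–Schwarz inequality gives $\cos\theta_n(S,m)\le\sqrt{L/q^n}$. At $n=\lceil\log_q(4L)\rceil$ we obtain $\theta_n\ge\pi/3$, and $\rho^n\gtrsim L^{-\alpha}$. ∎

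The uniform measure cannot produce the logarithm at $\rho=1/q$. Indeed, applying (1) to a de Bruijn sequence of length $q^{\lfloor\log_qL\rfloor}$ gives $\delta_L(m)\lesssim1/L$ at that weight. We therefore perturb $m$ so that rounding errors are forced on order $\log L$ scales.

**Lemma 5.3.** *Let $\rho=1/q$. For every $L\ge2$ there is a measure $\mu\in\mathcal M$, depending on $L$, with $\delta_L(\mu)\gtrsim(\log L)/L$.*

*Proof.* By Lemma 5.2 we may assume that $L$ is large. Put $K=\lfloor\log_qL\rfloor$ and $\eta=1/(8q)$. Let $\nu_j\in\mathcal M$ be the law of $U^\infty$ for a uniformly random $U\in\Sigma^j$. Define
$$\mu=\Bigl(1-\sum_{j=1}^K\frac{\eta q^j}L\Bigr)m+\sum_{j=1}^K\frac{\eta q^j}L\,\nu_j .$$
The weights of the $\nu_j$ sum to at most $2\eta$, so $\mu\in\mathcal M$.

Fix $2\le n\le K/2$. For $W\in\Sigma^n$, let $\operatorname{per}(W)$ be the number of periods of $W$ in $\{1,\dots,n-1\}$. If $j\ge n$, then $\nu_j(W)=q^{-n}$. If $j<n$, then $\nu_j(W)$ is $q^{-j}$ when $W$ has period $j$, and is $0$ otherwise. Hence
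$$\mu(W)=\gamma_n+\frac\eta L\operatorname{per}(W),\qquad0\le\gamma_n\le q^{-n},\tag{9}$$
where $\gamma_n$ does not depend on $W$. Since $nq^n\le q^{2n}\le L$, we get $\mu(W)\le2q^{-n}$ and $\|\mu_n\|\le2q^{-n/2}$.

We next find two large classes of words. Let $W=w_1\cdots w_n$ be uniformly random. It has period $n-1$ with probability $1/q$, and $\mathbb E\operatorname{per}(W)=\sum_{j=1}^{n-1}q^{j-n}<1$. By Markov's inequality,
$$\mathbb P\bigl(1\le\operatorname{per}(W)\le2q\bigr)\ge\frac1{2q}.$$
If $\operatorname{per}(W)>0$, then $W$ has a *border*, meaning a nonempty proper prefix that is also a suffix. Its shortest border has length at most $n/2$. For $2\le i\le n/2$, the probability that $w_1\ne w_n$ and $W$ has a border of length $i$ is $(1-1/q)q^{-i}$. Thus
$$\mathbb P\bigl(\operatorname{per}(W)=0\bigr)\ge\Bigl(1-\frac1q\Bigr)\Bigl(1-\sum_{i\ge2}q^{-i}\Bigr)\ge\frac14.$$
We can therefore choose at least $q^n/(2q)$ disjoint pairs $(W,W')$ with $\operatorname{per}(W)=0$ and $1\le\operatorname{per}(W')\le2q$.

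Now let $|S|\le L$, and use the notation of Section 2.2. We have
$$\lambda_n=\frac{[S]_n\cdot\mu_n}{\|\mu_n\|^2}\le2L.$$
By (9), for each chosen pair the number $\lambda_n(\mu(W')-\mu(W))$ lies in $[\eta\lambda_n/L,\,1/2]$. Since $c(S,W')-c(S,W)$ is an integer, it follows that $|r_n(W')-r_n(W)|\ge\eta\lambda_n/L$. Summing over the pairs gives
$$\|r_n\|^2\ge\frac{q^n}{4q}\Bigl(\frac{\eta\lambda_n}L\Bigr)^2 .$$
By (2), either $\theta_n=\pi/2$ or $\tan\theta_n\ge\eta q^n/(4\sqrt q\,L)$. As $q^n\le L$, in both cases $\rho^n\theta_n\gtrsim1/L$. Sum over $2\le n\le K/2$. ∎

**Theorem 5.4.** *For fixed $q\ge2$ and $0<\rho<1$,*
$$R_L\asymp\begin{cases}L^{-1},&\rho<1/q,\\ L^{-1}\log L,&\rho=1/q,\\ L^{-\log_q(1/\rho)},&\rho>1/q.\end{cases}$$
*The same holds if the supremum defining $R_L$ is taken over measures alone, or over finite strings alone.*

*Proof.* Lemma 5.1 and (8) give the upper bounds. Lemmas 5.2 and 5.3 give measures attaining them. Finally, $\delta_L$ is $1$-Lipschitz and finite strings are dense by Lemma 5.1, so the supremum over strings equals $R_L$. ∎

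**Example.** Take the four-letter DNA alphabet and $\rho=0.6$, a weight that performs well in the experiments of [13]. To represent every string within distance $\varepsilon$, length of order $\varepsilon^{-1/\alpha}$ is necessary and sufficient. Here $1/\alpha\approx2.71$.

### 5.3. The extremal measure

**Proposition 5.5.** *Let $1/q<\rho<1$. Then $\delta_L(m)\asymp L^{-\alpha}$, while $\delta_L(\mu)=o(L^{-\alpha})$ for each fixed $\mu\in\mathcal M\setminus\{m\}$.*

*Proof.* The first claim follows from Lemmas 5.1 and 5.2.

The numbers $A_n=q^{n/2}\|\mu_n\|$ are the $L^2(m)$ norms of the martingale $x\mapsto q^n\mu(x_1\cdots x_n)$, so they are nondecreasing. If they are bounded, then $\mu$ is absolutely continuous with respect to $m$. Since $\mu$ is invariant and $m$ is ergodic, this forces $\mu=m$.

Thus $A_n\to\infty$ when $\mu\ne m$. Given $A\ge1$, all but finitely many $n$ have $A_n\ge A$. By (1) and Theorem 4.4(2),
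$$\delta_L(\mu)\lesssim C/L+\Phi(AL),$$
where $C$ depends on $A$ and $\mu$ but not on $L$. As $\alpha<1$, we get $\limsup_LL^\alpha\delta_L(\mu)\lesssim A^{-\alpha}$. Let $A\to\infty$. ∎

## 6. Bernoulli Sources

For a biased source, words of the same length have very different probabilities. This changes both the exponents and the logarithmic factors.

**Theorem 6.1.** *Let $p$ be a nonuniform probability vector on $\Sigma$ with positive entries, let $\mu=p^{\otimes\mathbb N}$, and put $\sigma=\|p\|$. Then*
$$\delta_L(\mu)\asymp\begin{cases}L^{-1},&0<\rho<\sigma/\sqrt q,\\ L^{-1+s/2}(\log L)^{1/4},&\sigma/\sqrt q<\rho<\sigma,\\ L^{-1/2}\log L,&\rho=\sigma,\\ L^{-\log\rho/(2\log\sigma)},&\sigma<\rho<1,\end{cases}$$
*where in the second case $s\in(0,1)$ is the unique solution of $\sum_ap_a^s=\sigma^2/\rho^2$. At the remaining weight $\rho=\sigma/\sqrt q$,*
$$L^{-1}(\log L)^{1/4}\lesssim\delta_L(\mu)\lesssim L^{-1}\log L .$$
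*A random sample of length $L$ from $\mu$ has expected distance $O(\delta_L(\mu))$ from $\mu$ if and only if $\rho\ge\sigma$.*

The proof is in Section 8.

**Remark.** The fourth root comes from words whose expected count is a constant strictly between $0$ and $1$. No string can represent these words accurately. Their weighted contribution is spread over about $\sqrt{\log L}$ lengths. The distance combines errors in $\ell^2$ within each length and in $\ell^1$ across lengths, so it picks up the square root of that number.

**Example.** Let $p=(1/3,2/3)$. The transitions are at $\rho\approx0.527$ and $\rho\approx0.745$. At $\rho=0.6$ we have $s\approx0.355$, so the optimal error decays with exponent about $0.82$. The worst-case exponent for binary strings is about $0.74$, and sampling gives exponent $1/2$.

## 7. Conclusion

The completion theorem of [13] holds with a polynomial rate, uniformly over all invariant measures. The worst-case order is now known for every alphabet size $q\ge2$ and every $0<\rho<1$. For nonuniform Bernoulli sources of full support, a designed string beats a sampled one by a power of $L$ exactly when $\rho<\|p\|$.

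We have not determined the logarithmic factor at $\rho=\|p\|/\sqrt q$. Closing that gap seems to require knowing how often many numbers $\lambda\mu(W)$ can be near integers simultaneously. It would also be interesting to extend Theorem 6.1 to Markov and Gibbs measures, for which Theorem 4.4(3) already supplies an upper bound.

## 8. Appendix: Bernoulli Estimates

We keep the hypotheses of Theorem 6.1, so $\|\mu_n\|=\sigma^n$. Put
$$z=\rho/\sigma,\qquad\Lambda(u)=\log\sum_ap_a^u .$$
The function $\Lambda$ is strictly decreasing, and it is strictly convex because $p$ is not uniform. It satisfies $\Lambda(0)=\log q$, $\Lambda(1)=0$ and $\Lambda(2)=2\log\sigma$.

When $q^{-1/2}\le z<1$, let $s\in[0,1)$ solve $e^{\Lambda(s)}=z^{-2}$. Then $\tilde p_a=z^2p_a^s$ is a probability vector, and its Bernoulli measure satisfies
$$\tilde\mu(W)=z^{2|W|}\mu(W)^s.\tag{10}$$
For $x$ distributed according to $\tilde\mu$, put $Y_n=-\log\mu(x_1\cdots x_n)$. This is a random walk whose independent, identically distributed steps lie in $[b_-,b_+]$, where
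$$b_-=-\log p_{\max}>0,\qquad b_+=-\log p_{\min}.$$
The steps have mean $h=-\Lambda'(s)$ and positive variance.

We use two standard facts. Doob's maximal inequality [2] gives $\mathbb E\max_{n\le k}(Y_n-nh)^2\lesssim k$. The Berry–Esseen theorem [7] gives $\mathbb P(Y_n\in Q)\lesssim n^{-1/2}$, uniformly over intervals $Q$ of length $b_+$.

### 8.1. Upper bounds

**Lemma 8.1.** *The upper bounds of Theorem 6.1 hold for $\rho<\sigma$.*

*Proof.* Substitute Theorem 4.4(3) into (1) and exchange the sums. Since $z<1$ and $D_n\ge1$,
$$\delta_L(\mu)\lesssim\frac1L\sum_{n\ge1}z^n\Bigl(n+\sum_{j=1}^n(n-j+1)\sqrt{D_j}\Bigr)\lesssim\frac1L\sum_{n\ge1}z^n\sqrt{D_n}.\tag{11}$$
The bound $D_n\le\min(q^n,L)$ gives $O(1/L)$ for $z<q^{-1/2}$ and $O((\log L)/L)$ for $z=q^{-1/2}$.

Now let $q^{-1/2}<z<1$. Put $\ell=\log L$ and $\kappa=\min(s,1-s)>0$. By (10),
$$z^{2n}D_n=L^s\,\mathbb E\bigl[e^{s(Y_n-\ell)}\min(1,e^{\ell-Y_n})\bigr]\le L^sa_n,\qquad a_n=\mathbb E\,e^{-\kappa|Y_n-\ell|}.$$
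By (11), it suffices to prove $\sum_n\sqrt{a_n}\lesssim\ell^{1/4}$.

Let $k=\lceil2\ell/b_-\rceil$. For $n>k$ we have $Y_n-\ell\ge nb_-/2$, so these terms contribute $O(1)$. For $n\le k$, use the weights
$$\omega_n=1+\frac{(nh-\ell)^2}\ell\le1+\frac{2(Y_n-\ell)^2}\ell+\frac{2(Y_n-nh)^2}\ell .$$
The values $Y_n$ are spaced at least $b_-$ apart. Hence, on every sample path,
$$\sum_n\bigl(1+(Y_n-\ell)^2\bigr)e^{-\kappa|Y_n-\ell|}\lesssim1.$$
It follows that
$$\sum_{n\le k}\omega_na_n\lesssim1+\ell^{-1}\,\mathbb E\max_{n\le k}(Y_n-nh)^2\lesssim1.$$
Also $\sum_n\omega_n^{-1}\lesssim\sqrt\ell$. The Cauchy–Schwarz inequality gives $\sum_{n\le k}\sqrt{a_n}\lesssim\ell^{1/4}$. ∎

**Lemma 8.2.** *A random sample $S$ of length $L$ from $\mu$ satisfies*
$$L^{-1/2}\lesssim\mathbb E\,d_\rho(S,\mu)\lesssim\sum_{n\ge1}\rho^n\min(1,L^{-1/2}\sigma^{-n}).$$
*In particular, sampling attains the upper bounds of Theorem 6.1 for $\rho\ge\sigma$.*

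*Proof.* Let $n\le L/2$, and let $V_i$ be the $i$th window of length $n$ in $S$. Then
$$\mathbb E\bigl\|[S]_n-(L-n+1)\mu_n\bigr\|^2=\sum_{i,j}\bigl(\mathbb P(V_i=V_j)-\sigma^{2n}\bigr).$$
The terms with $|i-j|\ge n$ vanish. If $i\ne j$, equality of the windows forces each of the $n$ letters of the later one to match an earlier letter. Revealing letters from left to right gives $\mathbb P(V_i=V_j)\le p_{\max}^n$. The sum is therefore at most $L(1+2np_{\max}^n)\lesssim L$.

Lemma 2.3 now gives $\mathbb E\theta_n\lesssim\min(1,L^{-1/2}\sigma^{-n})$. This also holds for $n>L/2$, where the right side is bounded below. Summing proves the upper bound. Splitting that sum where $\sigma^n=L^{-1/2}$ gives the stated rates.

For the lower bound, $[S]_1-Lp$ lies in the hyperplane of vectors with sum zero, which meets $\mathbb Rp$ only at $0$. Thus $L\theta_1\ge\|r_1\|\gtrsim\|[S]_1-Lp\|$. The expectation of the last quantity is $\gtrsim\sqrt L$ by the central limit theorem. ∎

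### 8.2. Lower bounds

Let $S$ be any string of length $N$, with $\lambda_n$, $r_n$ and $\theta_n$ as in Section 2.2. Say that $S$ is *accurate to depth $K$* if
$$\sum_{n\le K}\theta_n\le\frac1{8\sqrt q}.$$
If $S$ is not accurate to depth $K$, then $d_\rho(S,\mu)\gtrsim\rho^K$. If it is, the next lemma controls the normalizations $\lambda_n$.

**Lemma 8.3.** *If $S$ is accurate to depth $K$, then for $1\le n\le K$,*
$$\frac{2N}3-\sum_{k=1}^{K-1}\sigma^{-k}\le\lambda_n\le\frac{4N}3,\qquad\theta_n\ge\frac{3\|r_n\|}{8N\sigma^n}.$$

*Proof.* Accuracy implies $N\ge K$. It also implies $\tan\theta_n\le2\theta_n$ for $n\le K$, so (2) gives
$$\|r_n\|\le2\lambda_n\sigma^n\theta_n.\tag{12}$$
Summing the coordinates of $[S]_1$ shows that $|\lambda_1-N|\le\sqrt q\,\|r_1\|\le2\sqrt q\,\lambda_1\theta_1$. For $1\le n<K$, take the inner product of (3) with $\mu_n$ to obtain
$$\bigl|\lambda_{n+1}-\lambda_n+\mu(U_n)\sigma^{-2n}\bigr|\le\sqrt q\,\|r_{n+1}\|\sigma^{-n}\le2\sqrt q\,\lambda_{n+1}\theta_{n+1}.$$
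Here $0\le\mu(U_n)\le\sigma^n$. Put $\lambda^*=\max_{n\le K}\lambda_n$. Telescoping gives
$$N-\sum_{k=1}^{K-1}\sigma^{-k}-\frac{\lambda^*}4\le\lambda_n\le N+\frac{\lambda^*}4 .$$
Hence $\lambda^*\le4N/3$, and both bounds on $\lambda_n$ follow. The bound on $\theta_n$ then follows from (12). ∎

**Lemma 8.4.** *Let $\sigma/\sqrt q\le\rho<\sigma$. For all sufficiently large $N$, every string $S$ of length $N$ satisfies*
$$d_\rho(S,\mu)\gtrsim N^{-1+s/2}(\log N)^{1/4}.$$

*Proof.* Strict convexity gives
$$2\log(1/\rho)=\Lambda(s)-\Lambda(2)<(2-s)h.$$
So we may fix $\gamma>1/h$ with $\gamma\log(1/\rho)<1-s/2$. Let $K=\lfloor\gamma\log N\rfloor$. Then $\rho^K$ exceeds $N^{-1+s/2}$ by a positive power of $N$. We may therefore assume that $S$ is accurate to depth $K$.

Since $\sum_{k<K}\sigma^{-k}\lesssim\rho^{-K}=o(N)$, Lemma 8.3 gives $N/2\le\lambda_n\le2N$ for $n\le K$. Define
$$\Gamma_n=\{W\in\Sigma^n:p_{\min}/4<N\mu(W)\le1/4\},\qquad\beta_n=\tilde\mu(\Gamma_n).$$
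For $n\le K$ and $W\in\Gamma_n$, the number $\lambda_n\mu(W)$ lies in $[p_{\min}/8,1/2]$. As $c(S,W)$ is an integer, $|r_n(W)|\ge p_{\min}/8$. Moreover, (10) gives $\beta_n\le z^{2n}N^{-s}|\Gamma_n|$. By Lemma 8.3,
$$d_\rho(S,\mu)\gtrsim\frac1N\sum_{n\le K}z^n\sqrt{|\Gamma_n|}\ge N^{-1+s/2}\sum_{n\le K}\sqrt{\beta_n}.\tag{13}$$

Now $\beta_n=\mathbb P(Y_n\in Q)$, where $Q=[\log(4N),\log(4N)+b_+)$. The walk cannot jump over $Q$. Since $\gamma h>1$, the law of large numbers shows that it reaches $Q$ by time $K$ with probability tending to $1$. Hence $\sum_{n\le K}\beta_n\ge1/2$ for large $N$.

On the other hand, $\beta_n=0$ for $n<(\log N)/b_+$. The Berry–Esseen bound therefore gives $\max_n\beta_n\lesssim(\log N)^{-1/2}$. It follows that
$$\sum_{n\le K}\sqrt{\beta_n}\ge\frac{\sum_{n\le K}\beta_n}{\max_n\sqrt{\beta_n}}\gtrsim(\log N)^{1/4}.$$
Substitute this into (13). ∎

**Lemma 8.5.** *For all sufficiently large $N$, every string $S$ of length $N$ satisfies*
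$$d_\rho(S,\mu)\gtrsim\begin{cases}N^{-1/2}\log N,&\rho=\sigma,\\ N^{-\log\rho/(2\log\sigma)},&\rho>\sigma.\end{cases}$$

*Proof.* Let $H=-\Lambda'(1)$ be the Shannon entropy of $p$, and put $H_2=-\Lambda(2)$. Strict convexity gives $H_2<H$. Fix numbers $H_2<h_1<h_2<h_3<H$, and consider integers $n$ with
$$\frac{\log N}{h_2}\le n\le\frac{\log N}{H_2}.$$
Let $\Omega$ be the support of $[S]_n$, so that $|\Omega|\le N$. By the law of large numbers,
$$\mu(\Omega)\le\mu\bigl(\{W\in\Sigma^n:\mu(W)>e^{-nh_3}\}\bigr)+Ne^{-nh_3}=o(1),$$
uniformly in $S$ and $n$. If $S$ is accurate to depth $n$, then $\lambda_n\le4N/3$, and for large $N$,
$$\sum_{W\in\Omega}r_n(W)=N-n+1-\lambda_n\mu(\Omega)\ge N/2.$$
The Cauchy–Schwarz inequality gives $\|r_n\|\ge\sqrt N/2$. By Lemma 8.3, accuracy to depth $n$ thus implies
$$\theta_n\gtrsim N^{-1/2}\sigma^{-n}.\tag{14}$$

Suppose $\rho>\sigma$, and take $K=\lfloor(\log N)/H_2\rfloor$. Either $S$ is not accurate to depth $K$, or (14) gives $\theta_K\gtrsim1$. In both cases $d_\rho(S,\mu)\gtrsim\rho^K$, which is the claimed bound.

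Suppose $\rho=\sigma$, and take $K=\lfloor(\log N)/h_1\rfloor$. If $S$ is not accurate to depth $K$, then
$$d_\rho(S,\mu)\gtrsim N^{-H_2/(2h_1)}\gtrsim N^{-1/2}\log N.$$
Otherwise, by (14), each integer $n$ between $(\log N)/h_2$ and $K$ contributes $\gtrsim N^{-1/2}$ to the distance. There are $\gtrsim\log N$ such integers. ∎

*Proof of Theorem 6.1.* Lemmas 8.1 and 8.2 give the upper bounds. Lemma 2.4 gives the lower bound for $\rho<\sigma/\sqrt q$.

For the other weights, Lemmas 8.4 and 8.5 bound $d_\rho(S,\mu)$ from below by an eventually decreasing function of $|S|$, for all but finitely many strings. Each exceptional string is at positive distance from $\mu$. The same bounds therefore hold for the minimum over $|S|\le L$. At $\rho=\sigma/\sqrt q$ we use Lemma 8.4 with $s=0$.

Finally, Lemma 8.2 shows that sampling attains the optimal order for $\rho\ge\sigma$. For $\rho<\sigma$ its expected error is $\gtrsim L^{-1/2}$, whereas $\delta_L(\mu)=o(L^{-1/2})$. ∎

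## References

1. S. Alpern and V. S. Prasad, *Typical Dynamics of Volume Preserving Homeomorphisms*, Cambridge University Press, 2000.
2. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
3. X. Bressaud and A. Quas, *Rate of approximation of minimizing measures*, Nonlinearity 20 (2007).
4. M. Burrows and D. J. Wheeler, *A block-sorting lossless data compression algorithm*, DEC SRC Research Report 124, 1994.
5. N. G. de Bruijn, *A combinatorial problem*, Proc. Kon. Nederl. Akad. Wetensch. 49 (1946).
6. M. Drmota, Y. A. Reznik and W. Szpankowski, *Tunstall code, Khodak variations, and random walks*, IEEE Trans. Inform. Theory 56 (2010).
7. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
8. P. Ferragina and G. Manzini, *Opportunistic data structures with applications*, Proc. FOCS, 2000.
9. D. Gabric, Š. Holub and J. Shallit, *Maximal state complexity and generalized de Bruijn words*, arXiv:1903.05442.
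10. P.-A. Guihéneuf, *Spatial discretizations of generic dynamical systems*, arXiv:1603.06480.
11. S. Kadyrov, *Effective equidistribution of periodic orbits for subshifts of finite type*, arXiv:1608.01767.
12. P. D. Lax, *Approximation of measure preserving transformations*, Comm. Pure Appl. Math. 24 (1971).
13. G. Molnar, *A weighted angle distance on strings*, arXiv:2604.20633.
14. A. Nellore and R. Ward, *Arbitrary-length analogs to de Bruijn sequences*, arXiv:2108.07759.
15. P. T. Nielsen, *A note on bifix-free sequences*, IEEE Trans. Inform. Theory 19 (1973).
16. K. R. Parthasarathy, *On the category of ergodic measures*, Illinois J. Math. 5 (1961).
17. K. Sigmund, *Generic properties of invariant measures for Axiom A diffeomorphisms*, Invent. Math. 11 (1970).
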